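# On Sharp Convergence Criteria for Successive Over-Relaxation with Non-Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a system of $n$ real linear equations

$$Ax=b, \tag{1.1}$$

and let $H=\frac12(A+A^T)$ and $K=\frac12(A-A^T)$. It is supposed throughout that $H$ is positive definite. After the $j$th row and column have each been divided by $a_{jj}^{1/2}$, the matrix takes the form

$$A=I+L+U, \tag{1.2}$$

with $L$ strictly lower and $U$ strictly upper triangular. The departure of $A$ from symmetry will be measured by

$$\tau(A)=\rho(H^{-1}K), \tag{1.3}$$

where $\rho$ denotes the spectral radius. This number is not altered by the scaling, and is the least $t$ for which $|x^*Kx|\le t\,x^*Hx$ for all complex $x$.

When $K=0$, the method of successive over-relaxation (SOR) converges precisely for $0<\omega<2$ (Ostrowski [9]). Broyden [3] proved that for arbitrary $K$ it converges if $\omega$ is positive and small enough. Other criteria for non-symmetric matrices have been given by Niethammer [7], Ortega and Plemmons [8], Axelsson, Lu and Polman [1], and Bai and Huang [2], and related splittings are studied by Zhang and Benzi [16]. For consistently ordered matrices there is also Young's theory [14], which requires the eigenvalues of the Jacobi matrix. So far as the writer knows, none of this work determines how small $\omega$ has to be when the asymmetry and an arbitrary pattern of zeros are prescribed.

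That question is answered here. To each pattern of zeros, described by a graph $G$ on the numbered unknowns, there corresponds a constant $\gamma(G)$ such that SOR converges whenever

$$0<\omega<\frac{2}{1+\gamma(G)\,\tau(A)}. \tag{1.4}$$

For no pattern can this bound be replaced by a larger function of $\tau(A)$. It becomes Ostrowski's when $K=0$, and it does not involve the condition number of $H$. It is a consequence of Theorem 2, which gives a necessary and sufficient condition for convergence on the whole class of matrices, each equation being allowed its own relaxation factor.

The constant is then evaluated for all chordal patterns and for the usual difference stencils. Finally it is shown that if no row of $|A|+|A^T|$ has more than $q$ non-zero elements, SOR converges for

$$0<\omega<\frac{2}{1+\tau(A)\cot(\pi/2q)}, \tag{1.5}$$

whatever the number of equations and the order in which they are relaxed. The cotangent cannot be replaced by a smaller number.

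**2. The SOR Method.** Let the $j$th equation be relaxed with the factor $\omega_j$, where $0<\omega_j<2$, and let $\Omega=\operatorname{diag}(\omega_j)$. The iterates satisfy

$$(\Omega^{-1}+L)(x_{m+1}-x_m)=b-Ax_m. \tag{2.1}$$

The process converges from every starting vector if and only if $\rho(T)<1$, where $T=I-(\Omega^{-1}+L)^{-1}A$.

For any matrix $X$ let $\tilde X$ have the elements $\operatorname{sgn}(j-k)\,x_{jk}$, so that $\tilde A=L-U$. If $X$ is Hermitian, so is $i\tilde X$. Put

$$C=\operatorname{diag}(c_j),\qquad c_j=\frac{2}{\omega_j}-1>0,\qquad W=C+\tilde A.$$

Then $W+A=2(\Omega^{-1}+L)$, and

$$T=(W+A)^{-1}(W-A). \tag{2.2}$$

In what follows $X>0$ and $X\ge0$ mean that $X$ is Hermitian and positive definite or semi-definite, and $\|\cdot\|$ is the spectral norm. With $t=\tau(A)$, define

$$X_A=tH+iK.$$

By the description of $\tau(A)$ following (1.3), $X_A\ge 0$. All its diagonal elements equal $t$.

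THEOREM 1. *If $C-i\tilde X_A\ge\delta I$ for some $\delta>0$, then SOR converges, and*

$$1-\rho(T)^2\ge\frac{\delta\,\lambda_{\min}(H)}{\|\Omega^{-1}+L\|^2}. \tag{2.3}$$

*Proof.* Let $Tx=\lambda x$ with $x^*x=1$, and put $w=x^*Wx$, $a=x^*Ax$. By (2.2), $w-a=\lambda(w+a)$. Hence

$$(1-|\lambda|^2)\,|w+a|^2=4\operatorname{Re}(w\bar a). \tag{2.4}$$

Now $a=h(1+i\sigma)$, where $h=x^*Hx$ and $-t\le\sigma\le t$. Since $\tilde K$ is real symmetric and $\tilde H$ is real anti-symmetric,

$$\operatorname{Re}(w\bar a)=h\,x^*(C+\tilde K-i\sigma\tilde H)x.$$

For $\sigma=t$ the matrix in parentheses is $C-i\tilde X_A$. For $\sigma=-t$ it is the complex conjugate of this, and has the same eigenvalues. For intermediate $\sigma$ it is a convex combination of the two. Therefore

$$\operatorname{Re}(w\bar a)\ge\delta\,\lambda_{\min}(H)>0.$$

As $|w+a|\le2\|\Omega^{-1}+L\|$, inequality (2.3) follows from (2.4). This proves Theorem 1.

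**3. Hermitian Matrices.** Let $G$ be a graph with vertices $1,\dots,n$, and write $j\sim k$ if $j$ and $k$ are adjacent. A matrix $X$ *has pattern* $G$ if $x_{jk}=0$ whenever $j\ne k$ and $j\not\sim k$. The numbering is part of $G$, since it fixes the order of relaxation. Let $\mathcal P(G)$ be the set of complex matrices $P\ge0$ with unit diagonal and pattern $G$.

Let $C=\operatorname{diag}(c_j)$ be real and $\tau>0$. A *completion* of $(C,\tau)$ on $G$ will mean a matrix $Y\ge0$ such that

$$y_{jj}=c_j\ \text{ for all } j,\qquad y_{jk}=i\tau\ \text{ whenever } j\sim k \text{ and } j<k. \tag{3.1}$$

The elements belonging to non-adjacent pairs are free.

LEMMA 1. (a) *If $(C,\tau)$ has a completion on $G$, then $tC-i\tau\tilde X\ge0$ for every $X\ge0$ which has pattern $G$ and all diagonal elements equal to $t$.*

(b) *If it has none, there is a positive definite $P\in\mathcal P(G)$ for which $C-i\tau\tilde P$ has a negative eigenvalue.*

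*Proof.* (a) The matrix $tC-i\tau\tilde X$ is the element-by-element product of $Y$ and $X$. By Schur's theorem, such a product of positive semi-definite matrices is positive semi-definite.

(b) Let $\mathcal S$ be the real space of Hermitian matrices with pattern $G$. The form $\langle X,Y\rangle=\sum_{j,k}x_{jk}y_{jk}$ is real and non-degenerate on $\mathcal S$. Let $Y_0$ be the member of $\mathcal S$ satisfying (3.1).

Replacing the free elements of the matrices $Y\ge0$ by zeros produces a convex cone in $\mathcal S$. This cone is closed, because the discarded elements are bounded in terms of the diagonal. By hypothesis $Y_0$ lies outside it. There is therefore an $X\in\mathcal S$ with

$$\langle X,Y_0\rangle<0,\qquad \langle X,Y\rangle\ge0\quad\text{for all }Y\ge0.$$

The choice $y_{jk}=\bar z_jz_k$ shows that $X\ge0$. By adding a small multiple of $I$ we may suppose that $X>0$, while still $\langle X,Y_0\rangle<0$. Write $x_{jk}=u_jp_{jk}u_k$ with $u_j=x_{jj}^{1/2}$. Then $P\in\mathcal P(G)$, $P>0$, and

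$$u^T(C-i\tau\tilde P)u=\langle X,Y_0\rangle<0.$$

This proves the lemma.

The set of $c$ for which $(cI,1)$ has a completion on $G$ is a closed half-line. Its end point is, by definition, $\gamma(G)$. Thus $(cI,\tau)$ has a completion if and only if $c\ge\tau\gamma(G)$, and Lemma 1 gives

$$\gamma(G)=\max_{P\in\mathcal P(G)}\lambda_{\max}(i\tilde P). \tag{3.2}$$

The following observation will be used twice. If $Z$ is diagonal and unitary, replacing $P$ by $Z^*PZ$ preserves $\mathcal P(G)$ and positive definiteness, and replaces $\tilde P$ by $Z^*\tilde PZ$. Any one eigenvector of $C-i\tau\tilde P$, or of $i\tilde P$, may in this way be made real and non-negative.

**4. Non-Symmetric Matrices.** Let $\mathcal A(G,\tau)$ be the class of real matrices $A$ with unit diagonal and pattern $G$ for which $H>0$ and $\tau(A)<\tau$.

THEOREM 2. *Let $\tau>0$, $0<\omega_j<2$ and $c_j=2/\omega_j-1$. SOR converges for every $A\in\mathcal A(G,\tau)$ if and only if $(C,\tau)$ has a completion on $G$. If there is no completion, the class contains a matrix for which $T$ has the eigenvalue $-1$.*

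*Proof.* Suppose that a completion exists. Let $A\in\mathcal A(G,\tau)$ and $t=\tau(A)$. The matrix $X_A$ has pattern $G$, so Lemma 1(a) gives $tC-i\tau\tilde X_A\ge0$. Hence

$$C-i\tilde X_A\ge(1-t/\tau)\,C>0,$$

and SOR converges by Theorem 1.

Suppose now that there is no completion, and take $P$ from Lemma 1(b). The Hermitian matrix $C-is\tilde P$ is positive definite at $s=0$ and has a negative eigenvalue at $s=\tau$. It is therefore singular for some $s$ with $0<s<\tau$. By the observation at the end of Section 3, we may assume that it has a real null vector $y\neq0$.

Write $P=R+iS$, with $R$ real symmetric and $S$ real anti-symmetric. The real and imaginary parts of $(C-is\tilde P)y=0$ are

$$(C+s\tilde S)y=0,\qquad \tilde Ry=0. \tag{4.1}$$

Now put

$$A=R+sS.$$

This matrix is real, and has unit diagonal and pattern $G$. Its symmetric part $R=\frac12(P+\bar P)$ is positive definite. Also $sH+iK=sP$ and $sH-iK=s\bar P$ are positive definite, so that $\tau(A)\le s<\tau$. Thus $A\in\mathcal A(G,\tau)$. By (4.1),

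$$Wy=(C+\tilde R+s\tilde S)y=0.$$

Hence $(W-A)y=-(W+A)y$, and (2.2) gives $Ty=-y$. This proves Theorem 2.

COROLLARY 1. *Let all the factors equal $\omega$, and let $\gamma=\gamma(G)$. If $A$ has pattern $G$, $H>0$, and $\omega$ satisfies (1.4), then SOR converges and*

$$1-\rho(T)^2\ge\frac{\omega\,[\,2-\omega-\omega\gamma\tau(A)\,]\,\lambda_{\min}(H)}{\|I+\omega L\|^2}. \tag{4.2}$$

*If $\tau>0$ and $\omega>2/(1+\gamma\tau)$, SOR fails to converge for some $A\in\mathcal A(G,\tau)$.*

*Proof.* Lemma 1(a), applied to a completion of $(\gamma I,1)$, gives $i\tilde X_A\le\gamma\tau(A)I$. Theorem 1 therefore holds with $\delta=2/\omega-1-\gamma\tau(A)$, and this is (4.2).

If $2/(1+\gamma\tau)<\omega<2$, then $2/\omega-1<\gamma\tau$, so there is no completion and Theorem 2 applies. If $\omega\ge2$ the process fails for $A=I$. The corollary follows.

**5. Sparse Matrices.** The existence of a completion is a problem in semi-definite programming, but for many patterns it can be settled explicitly. A *clique* is a set of mutually adjacent vertices. A graph is *chordal* if every cycle of length four or more has a chord. Full matrices, band matrices and trees all give chordal graphs, and the property does not depend on the numbering.

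The following theorem of Grone, Johnson, Sá and Wolkowicz [5] will be used. *Let a Hermitian matrix be prescribed on the diagonal and on the edges of a chordal graph. If the principal submatrix on every clique is positive semi-definite, the remaining elements can be chosen so that the whole matrix is positive semi-definite.*

THEOREM 3. *Let $\tau>0$ and $0<\omega_j<2$. For SOR to converge for every $A\in\mathcal A(G,\tau)$ it is necessary that*

$$\sum_{j\in Q}\arctan\frac{\tau\omega_j}{2-\omega_j}\le\frac\pi2\quad\text{for every clique }Q. \tag{5.1}$$

*If $G$ is chordal, this is also sufficient. In particular, if the largest clique has $q$ vertices, then $\gamma(G)\ge\cot(\pi/2q)$, with equality when $G$ is chordal.*

*Proof.* For a clique $Q$, let $Y_Q(s)$ be the matrix with the elements $c_j$ $(j\in Q)$ on the diagonal, $is$ above it, and $-is$ below it. Let $J$ be the matrix of ones. The determinant of $Y_Q(s)+zJ$ is of degree at most one in $z$, and for $z=\pm is$ the matrix is triangular. Averaging over these two values of $z$ gives

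$$\det Y_Q(s)=\operatorname{Re}\prod_{j\in Q}(c_j+is)=\Big(\prod_{j\in Q}|c_j+is|\Big)\cos\Big(\sum_{j\in Q}\arctan\frac{s}{c_j}\Big).$$

Now $Y_Q(s)=Y_Q(0)+sB$, with $Y_Q(0)>0$ and $B$ Hermitian. For $s\ge0$ such a matrix is positive semi-definite up to the first zero of its determinant, if there is one, and no further. Hence $Y_Q(\tau)\ge0$ is equivalent to the inequality in (5.1).

Every completion has $Y_Q(\tau)$ as a principal submatrix, so necessity follows from Theorem 2. Sufficiency follows from Theorem 2 and the result quoted from [5]. When all the $c_j$ equal $c$, condition (5.1) reads $c\ge\tau\cot(\pi/2q)$. This proves Theorem 3.

COROLLARY 2. *Suppose there are integers $\ell_1,\dots,\ell_n$ such that*

$$1\le\ell_k-\ell_j\le p-1\quad\text{whenever } j\sim k\text{ and }j<k.$$

*Then $\gamma(G)\le\cot(\pi/2p)$, with equality if $G$ has a clique of $p$ vertices.*

*Proof.* Take an interval of integers containing all the $\ell_j$, and join two of its members when they differ by at most $p-1$. This graph is chordal and has no clique of more than $p$ vertices. By Theorem 3, $(\cot(\pi/2p)I,\,1)$ has a completion $Y'$ on it. The matrix with elements $y_{jk}=y'_{\ell_j\ell_k}$ is positive semi-definite, and is a completion on $G$. The case of equality follows from Theorem 3.

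For example, a consistently ordered pattern with at least one edge has $\gamma=1$. If $G$ is coloured with $p$ colours and numbered colour by colour, then $\gamma\le\cot(\pi/2p)$. When $G$ contains a clique of $p$ vertices, no numbering is better.

Consider also the $3^d$-point stencil on a rectangular grid in $d$ dimensions, with at least two points in each direction. Number the points $(m_1,\dots,m_d)$ lexicographically, with $m_1$ varying fastest. Corollary 2 applies with $\ell=m_1+2m_2+\dots+2^{d-1}m_d$ and $p=2^d$, and the corners of a cell form a clique. Hence $\gamma=\cot(\pi/2^{d+1})$. For the nine-point stencil this is $1+\sqrt2$.

It remains to treat a sparse pattern of which nothing is known except the number of elements in a row. The following inequality is needed.

LEMMA 2. *For each integer $q\ge2$ there are non-negative numbers $b_0,\dots,b_{q-2}$ such that*

$$|\operatorname{Im}\zeta|\le b_0-\sum_{m=1}^{q-2}b_m\operatorname{Re}(\zeta^{2m})\qquad(|\zeta|\le1) \tag{5.2}$$

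*and*

$$(q-1)b_0+\sum_{m=1}^{q-2}b_m=\cot\frac{\pi}{2q}. \tag{5.3}$$

*Proof.* Let $f(u)=\sqrt{(1-u)/2}$, so that $f(\cos2\phi)=|\sin\phi|$. Every derivative of $f$ is negative for $u<1$, and so every divided difference of positive order is negative there.

Let $u_1\le\dots\le u_{q-1}$ be the numbers $\cos(2\pi k/q)$, $1\le k\le q-1$, with their repetitions. Equivalently, they are the numbers

$$-\cos(\nu\pi/q),\qquad \nu=-(q-2),\,-(q-4),\,\dots,\,q-2. \tag{5.4}$$

Put $N_r(u)=(u-u_1)\cdots(u-u_r)$. The Hermite interpolant of $f$ at these nodes is

$$g(u)=f(u_1)+\sum_{r=1}^{q-2}f[u_1,\dots,u_{r+1}]\,N_r(u), \tag{5.5}$$

and for $u<1$

$$f(u)-g(u)=f[u_1,\dots,u_{q-1},u]\,N_{q-1}(u).$$

Every node other than $-1$ occurs exactly twice, so $N_{q-1}\ge0$ on $[-1,1]$. Hence $f\le g$ on that interval, the end point $u=1$ following by continuity.

It will next be shown that $N_r(\cos2\phi)$ has non-negative Fourier coefficients for $1\le r\le q-2$. For $0\le s\le q-1$ let

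$$F_s(\phi)=\prod_{\nu}2\cos\Big(\phi+\frac{\nu\pi}{2q}\Big),$$

where $\nu$ runs through the $s$ values $1-s,\,3-s,\dots,s-1$, and $F_0=1$. Gauss's binomial theorem gives

$$F_s(\phi)=\sum_{m=0}^{s}e^{i(2m-s)\phi}\prod_{l=1}^{m}\frac{\sin((s-l+1)\pi/q)}{\sin(l\pi/q)},$$

and all these coefficients are positive because $s<q$.

If $s\equiv q-1 \pmod 2$, the values of $\nu$ occurring in $F_s$ are those which give the $s$ smallest nodes in (5.4). The identity $4\cos(\phi+\alpha)\cos(\phi-\alpha)=2(\cos2\phi+\cos2\alpha)$ then yields

$$F_s^2=2^sN_s(\cos2\phi),\qquad F_sF_{s+2}=2^{s+1}N_{s+1}(\cos2\phi),$$

the second formula holding when $s+2\le q-1$. Each $r$ with $1\le r\le q-2$ is covered by one of the two formulae, so the assertion about $N_r$ is true.

It now follows from (5.5) that

$$|\sin\phi|\le g(\cos2\phi)=b_0-\sum_{m=1}^{q-2}b_m\cos2m\phi, \tag{5.6}$$

with $b_m\ge0$ for $m\ge1$. The two functions $b_0-\sum_{m\ge1} b_m\operatorname{Re}(\zeta^{2m})\pm\operatorname{Im}\zeta$ are harmonic, and by (5.6) they are non-negative on the unit circle. They are therefore non-negative in the disc. This is (5.2), and $\zeta=0$ gives $b_0\ge0$.

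Finally, equality holds in (5.6) at $\phi=k\pi/q$ for $1\le k\le q-1$. Summing over these values, and using

$$\sum_{k=1}^{q-1}\sin\frac{k\pi}{q}=\cot\frac{\pi}{2q},\qquad \sum_{k=1}^{q-1}\cos\frac{2\pi mk}{q}=-1\quad(1\le m\le q-2),$$

gives (5.3). This proves the lemma.

THEOREM 4. *Let $q\ge2$ be an integer. Suppose that no vertex of $G$ has more than $q-1$ neighbours or, more generally, that the largest eigenvalue of the adjacency matrix of $G$ is at most $q-1$. Then, for every numbering of the vertices,*

$$\gamma(G)\le\cot(\pi/2q).$$

*Consequently SOR converges in the range (1.5) for every $A$ with pattern $G$ and $H>0$. The bound is attained whenever $G$ has a clique of $q$ vertices.*

*Proof.* Let $P\in\mathcal P(G)$, and let $x$ be a unit eigenvector belonging to the largest eigenvalue of $i\tilde P$. By the observation at the end of Section 3, $x$ may be taken real and non-negative. With sums taken over ordered pairs of adjacent vertices,

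$$\lambda_{\max}(i\tilde P)=x^T(i\tilde P)x\le\sum_{j\sim k}x_jx_k\,|\operatorname{Im}p_{jk}|. \tag{5.7}$$

For $m\ge1$ the matrix with elements $p_{jk}^{2m}$ belongs to $\mathcal P(G)$, by Schur's theorem. Its quadratic form at $x$ is non-negative, so that

$$\sum_{j\sim k}x_jx_k\operatorname{Re}(p_{jk}^{2m})\ge-1.$$

The hypothesis on $G$ gives

$$\sum_{j\sim k}x_jx_k\le q-1.$$

Since $|p_{jk}|\le1$, inequality (5.2) may be applied to each term of (5.7). Hence

$$\lambda_{\max}(i\tilde P)\le(q-1)b_0+\sum_{m=1}^{q-2}b_m=\cot\frac{\pi}{2q}.$$

The bound on $\gamma(G)$ follows from (3.2), convergence from Corollary 1, and the case of equality from Theorem 3. This proves Theorem 4.

**6. Conclusions.** For real matrices with positive definite symmetric part, the words "sufficiently small" in Broyden's theorem may be replaced by (1.4), and no better bound can be stated in terms of the asymmetry and the pattern. Among patterns with at most $q$ elements in a row, none is less favourable than that of a full matrix of order $q$, however large the system may be.

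Some examples will show how the criterion compares with conditions (4.1) and (4.2) of [3]. For

$$A=\begin{bmatrix}1&a\\a&1\end{bmatrix},\qquad 0<a<1, \tag{6.1}$$

each of those conditions reduces, for positive $\omega$, to $\omega a^2<(2-\omega)\sqrt{1-a^2}$. This range shrinks to nothing as $a\to1$. Thus those conditions can be very restrictive for matrices which are arbitrarily close to symmetric, whereas (1.4) then gives almost the whole interval $0<\omega<2$.

For the matrix

$$A=\begin{bmatrix}1&-2\\3&1\end{bmatrix}, \tag{6.2}$$

considered in [3], the same conditions require $44\omega^2-2\omega-3<0$, that is, $\omega<0.284\ldots$. Here $\tau(A)=5/\sqrt3$ and $\gamma=1$, so (1.4) allows $\omega<0.514\ldots$.

A diagonal similarity transformation of $A$ does not change the eigenvalues of $T$, and so the criterion may be applied after any such transformation which makes $H$ positive definite. If the off-diagonal elements of (6.2) are changed in this way to $-\sqrt6$ and $\sqrt6$, the bound becomes $2/(1+\sqrt6)=0.579\ldots$. This is the true limit for that matrix, since the eigenvalues of $T$ satisfy $(\lambda+\omega-1)^2=-6\omega^2\lambda$.

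Full matrices which come arbitrarily close to the bound are given by

$$a_{jk}=(1-\epsilon)\Big[\cos\frac{(j-k)\pi}{n}-s\sin\frac{(j-k)\pi}{n}\Big]\quad(j\ne k),\qquad a_{jj}=1, \tag{6.3}$$

where $s>0$ and $0<\epsilon<1$. They have $H>0$ and $\tau(A)\le s$. Every row of $\tilde A$ has the sum $-(1-\epsilon)s\cot(\pi/2n)$, so $T$ has the eigenvalue $-1$ when $2/\omega-1=(1-\epsilon)s\cot(\pi/2n)$.

For a graph which is not chordal the numbering can matter. Let $G$ be the cycle with edges $12,\,23,\,34,\,14$. Let $S$ have the elements $\operatorname{sgn}(j-k)$ on these edges and zeros elsewhere, so that $S^2=-2I$. Then $\sqrt2\,I-iS$ is a completion of $(\sqrt2\,I,1)$. On the other hand $P=I+iS/\sqrt2$ lies in $\mathcal P(G)$ and has $\lambda_{\max}(i\tilde P)=\sqrt2$. Hence $\gamma=\sqrt2$, although the same cycle numbered in two colours has $\gamma=1$.

The necessity proved in Theorems 2 and 3 concerns a whole class of matrices. An individual member may converge for a larger $\omega$, as a triangular matrix does for all $0<\omega<2$. In particular the separate criterion of lower triangular dominance given in [3] is not contained in the present results.

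**7. Acknowledgments.** Several of the devices used above are due to others. Identity (2.4) is the classical route to Ostrowski's theorem, and for $K=0$ estimate (4.2) is the known bound used by Oswald [10]. Comparing the arguments of two quadratic forms, as in Theorem 1, is the idea behind the "small phase" conditions, for which see [13].

Lemma 1 is an instance of the duality between completions and element-by-element products described by Paulsen, Power and Smith [11], and $\gamma(G)$ is an oriented analogue of the number introduced by Lovász [6]. The constant $\cot(\pi/2n)$ is familiar from Pick's bound [12] for the eigenvalues of an anti-symmetric matrix. The interpolation in Lemma 2 is the method of Yudin [15] and of Cohn and Kumar [4] for energy problems on spheres, specialised to the regular polygon.

&nbsp;

1. O. Axelsson, H. Lu & B. Polman, "On the numerical radius of matrices and its application to iterative solution methods," *Linear and Multilinear Algebra*, v. 37, 1994, p. 225.
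2. Z.-Z. Bai & T.-Z. Huang, "On the convergence of the relaxation methods for positive definite linear systems," *J. Comput. Math.*, v. 16, 1998, p. 527.
3. C. G. Broyden, "On convergence criteria for the method of successive over-relaxation," *Math. Comp.*, v. 18, 1964, p. 136.
4. H. Cohn & A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, v. 20, 2007, p. 99.
5. R. Grone, C. R. Johnson, E. M. Sá & H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, v. 58, 1984, p. 109.
6. L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inform. Theory*, v. 25, 1979, p. 1.
7. W. Niethammer, "Relaxation bei nichtsymmetrischen Matrizen," *Math. Z.*, v. 85, 1964, p. 319.
8. J. M. Ortega & R. J. Plemmons, "Extensions of the Ostrowski-Reich theorem for SOR iterations," *Linear Algebra Appl.*, v. 28, 1979, p. 177.
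9. A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. e Appl.*, v. 14, 1954, p. 140.
10. P. Oswald, "On the convergence rate of SOR: a worst case estimate," *Computing*, v. 52, 1994, p. 245.
11. V. I. Paulsen, S. C. Power & R. R. Smith, "Schur products and matrix completions," *J. Funct. Anal.*, v. 85, 1989, p. 151.
12. G. Pick, "Über die Wurzeln der charakteristischen Gleichungen von Schwingungsproblemen," *Z. Angew. Math. Mech.*, v. 2, 1922, p. 353.
13. Z. Xie, W. Chen & L. Qiu, "Iterative methods for solving feedback-type linear equations under small phase condition," arXiv:2611.05371, 2026.
14. D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
15. V. A. Yudin, "The minimum of potential energy of a system of point charges," *Discrete Math. Appl.*, v. 3, 1993, p. 75.
16. C.-Y. Zhang & M. Benzi, "P-regular splitting iterative methods for non-Hermitian positive definite linear systems," *Electron. Trans. Numer. Anal.*, v. 36, 2009–2010, p. 39.
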